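\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\hf}{\widehat f}
\newcommand{\hD}{\widehat\Delta}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Scheduled Optimism: Contextual Bandits with an Offline Oracle and Dependent Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
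Contextual bandits with $K$ actions and a general function class $\F$ can be solved with an offline least squares oracle when the contexts are i.i.d. The \texttt{UCCB} algorithm of Xu and Zeevi does so deterministically, with regret $O(\sqrt{KT\log(|\F|T)}\log T)$ and $T$ oracle calls. We show that independence can be dropped at a purely additive cost. Our algorithm raises the fitted reward of one action by a bonus read from a fixed schedule. It is deterministic and makes $O(\log T)$ oracle calls. If the contexts mix in an unknown number $\tau$ of rounds, its regret is $O(\sqrt{KT\log|\F|})+\tilde O(K\tau\log|\F|)$, and the second term vanishes for i.i.d.\ contexts. Sampling the schedule at random removes the factor $K$ from the second term. We also prove lower bounds, which determine the minimax regret of oracle algorithms, up to logarithms, for every decay rate of the mixing coefficients. In particular, decay $\tau^{-\alpha}$ permits $\tilde O(\sqrt T)$ regret exactly when $\alpha\ge1$. The upper bounds extend to linear and generalized linear models with infinitely many actions.
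\end{abstract}

\section{Introduction}

\subsection{Motivation}
Offline regression is a convenient way to give a contextual bandit algorithm access to a rich model class, since it asks only for a best fit to the data collected so far. Xu and Zeevi \cite{xz} showed that optimism is compatible with this form of access. Their main theorem concerns $K$ actions, a finite realizable class $\F$ and i.i.d.\ contexts. It states that the deterministic algorithm \texttt{UCCB} has, with probability $1-\delta$, regret
\begin{equation}\label{eq:uccb}
O\Big(\sqrt{KT\log(|\F|T/\delta)}\,\big(1+\log(T/K)\big)+K\Big).
\end{equation}
The algorithm calls the oracle $T$ times and solves on the order of $T^2$ maximizations over actions.

Independence is central to this theorem and to its randomized counterparts \cite{falcon,qz,lm,vanilla}. It is what turns a good fit on past contexts into a good fit on future ones. In applications, however, contexts arrive in sessions or follow a slowly moving state. Some restriction on them is unavoidable, because an offline oracle is of little help against arbitrary sequences \cite{ks,ahr}.

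The usual remedy for dependence is blocking \cite{yu}: if the process forgets its past in $\tau$ rounds, then $n$ observations are treated as $n/\tau$ independent ones. This route leads to regret of order $\sqrt{\tau KT\log|\F|}$, and it requires tuning to $\tau$. When mixing is polynomial, $\tau$ must grow as a power of $T$, and the $\sqrt T$ rate is lost. We therefore ask:
\begin{center}\it
Q1: What is the true price of dependent contexts for an algorithm with an offline oracle?\\
Q2: Can a deterministic index rule handle such contexts, and also avoid the logarithmic and computational overhead of \texttt{UCCB}?
\end{center}

\subsection{Contributions}
We answer Q1 up to logarithmic factors and Q2 in the affirmative, using a rule that we call scheduled optimism (\texttt{SO}). Write $L=\log(5|\F|/\delta)$.

\paragraph{An additive cost of dependence:} Without knowing $\tau$, \texttt{SO} has regret
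\[
O\big(\sqrt{KTL}+K\tau L\log\tau\,\log(2T)\big).
\]
A randomized version has regret $O(\sqrt{KTL}+(\tau-1)L\log(2T))$. The contexts need not be stationary or Markov, and they may react to past actions and rewards. We know of no earlier offline-oracle guarantee for general classes, deterministic or randomized, whose leading term is unaffected by the mixing time.

\paragraph{A sharper and cheaper deterministic rule:} At $\tau=1$ the bound is $O(\sqrt{KTL})$, simultaneously for all $T$. This removes every logarithm of $T$ from \eqref{eq:uccb}. The algorithm uses $O(\log T)$ oracle calls in total and one maximization per round. The regret and oracle bounds carry over to the three infinite-action models of \cite{xz}.

\paragraph{Matching lower bounds:} An additive term of order $\tau\log|\F|/\log\tau$ is necessary, however many oracle calls are allowed. For deterministic algorithms that fit only observed data, such as \texttt{UCCB} and \texttt{SO}, order $K\tau\log|\F|$ is necessary. Corollary~\ref{cor:minimax} gives the minimax regret, up to logarithms, under any prescribed decay of the mixing coefficients.

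\subsection{Contextual bandits with dependent contexts}\label{sec:setting}
Let $\X$ be a standard Borel space, let $\A=\{1,\dots,K\}$, and let $\F$ be a finite class of measurable functions $\X\times\A\to[0,1]$. In round $t=1,2,\dots$ the agent sees $x_t$, plays $a_t$ and receives $r_t\in[0,1]$. Let $H_t$ be the $\sigma$-field generated by the first $t$ rounds, including the agent's random draws, with $H_0$ trivial.

\begin{assumption}[\bf realizability]\label{as:real}
Some $f^*\in\F$ satisfies $\E[r_t\mid H_{t-1},x_t,a_t]=f^*(x_t,a_t)$ for all $t$.
\end{assumption}

With $\Delta(x,a)=\max_bf^*(x,b)-f^*(x,a)$, the regret is
\[
\Reg(T)=\sum_{t=1}^T\Delta(x_t,a_t).
\]
Xu and Zeevi use realized rewards in place of their means. By the Azuma--Hoeffding inequality, this adds at most $\sqrt{2T\log(1/\delta)}$ at a given $T$, with probability $1-\delta$.

The agent reaches $\F$ through a least squares oracle. Given a finite list of triples $(x,a,r)$, the oracle returns a minimizer over $f\in\F$ of $\sum(f(x,a)-r)^2$.

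The law of $x_t$ may depend on the whole past. To measure the dependence, fix a distribution $\D$ on $\X$, unknown to the agent, and write $\E_x$ for integration over $x\sim\D$. With $\|P-Q\|=\sup_B|P(B)-Q(B)|$, define
\begin{align*}
\varphi(\tau)&=\sup_{t\ge\tau}\ \operatorname{ess\,sup}\big\|\Prob(x_t\in\cdot\mid H_{t-\tau})-\D\big\|,\\
\beta(\tau)&=\sup_{t\ge\tau}\ \E\big\|\Prob(x_t\in\cdot\mid H_{t-\tau})-\D\big\|.
\end{align*}
These are the classical $\varphi$- and $\beta$-mixing coefficients, weakened so that they involve one future context and not the entire future. The i.i.d.\ setting of \cite{xz} is the case $\varphi(1)=0$.

Throughout, $C$ and $c$ in bounds denote positive absolute constants, and $\tilde O$ hides powers of $\log T$.

\subsection{Related literature}

\paragraph{Contextual bandits with regression oracles.} For i.i.d.\ contexts, Agarwal et al.\ \cite{ag12} proved the lower bound $\Omega(\sqrt{KT\log|\F|/\log K})$. The randomized algorithm \texttt{FALCON} \cite{falcon} was the first to attain $\tilde O(\sqrt{KT\log|\F|})$ with an offline oracle, and it needs only $O(\log T)$ calls. It uses inverse gap weighting \cite{al,squarecb}, whose action frequencies our schedule reproduces. Qin and Zhang \cite{qz} extend \texttt{FALCON} to structured action sets and to variants such as misspecification and distribution shift. Policy optimization methods with similar guarantees for i.i.d.\ contexts appear in \cite{lm,vanilla}. Our Lemma~\ref{lem:contract} is a form of the epoch induction of \cite{falcon}, carried out at each context as in \cite{qz}.

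\texttt{SquareCB} \cite{squarecb} allows arbitrary contexts, but it needs an online regression oracle. For an unstructured finite class, that oracle is implemented by enumerating $\F$.

\paragraph{Learning from dependent data.} Ziemann and Tu \cite{zt} and Ziemann et al.\ \cite{ztpm} show that mixing affects only lower-order terms in the risk of least squares, under hypercontractivity or norm-equivalence conditions on the class. We impose no such condition. The risk can then grow by a factor $\tau$, so we bound a truncated risk. The proof combines blocking \cite{yu} with a truncation in the spirit of Mendelson's small-ball method \cite{men}. For linear bandits, Markovian contexts are treated by Buyukkalayci, Hanna and Fragouli \cite{bhf}.

\paragraph{Schedules, spanners and oracle lower bounds.} Sampling at prescribed times is a classical device in bandits; see, for example, \cite{gz}. Our allocation of time across scales resembles the restart schedule of Luby, Sinclair and Zuckerman \cite{lsz}. For infinite action sets we use the gap-reweighted spanners of Zhu et al.\ \cite{zhu}, together with a standard determinant exchange argument \cite{bmv}. Theorem~\ref{thm:lower} builds on an idea of Attias, Hanneke and Ramaswami \cite{ahr}, who hide future instances from an oracle in an uncountable domain. Our construction does this within a mixing process.

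\subsection{Organization}
Section~\ref{sec:so} presents the algorithm, the main theorem and the ideas of its proof. Section~\ref{sec:inf} treats infinite action sets, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} lists open problems. Complete proofs are in the appendices.

\section{Scheduled optimism}\label{sec:so}

\subsection{Introducing the schedule: two viewpoints}
Epoch $m\ge1$ uses a schedule with $n_m=K2^m$ positions. The \emph{level} $j(s)$ of position $s\in\{1,\dots,n_m\}$ is the largest $j\le m$ such that $2^j$ divides $s$. The levels $0,1,0,2,0,1,0,3,\dots$ follow the marks on a ruler. The positions of each level, in increasing order, receive the \emph{slots} $i(s)=1,2,\dots,K,1,2,\dots$. Thus the pair $(i,j)$ occupies a fraction
\begin{equation}\label{eq:freq}
2^{-j-1}/K\quad(j<m),\qquad 2^{-m}/K\quad(j=m)
\end{equation}
of the positions.

\paragraph{One round: an optimistic index.} At position $s$, action $i(s)$ receives the bonus $2^{j(s)}\eps_m$, and the agent maximizes fitted reward plus bonus. Unlike the bonus of \texttt{UCCB}, this is not a confidence width. It depends on neither the context nor the data.

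\paragraph{One pass: inverse gap weighting.} Hold a context fixed and run through the schedule. An action with estimated gap $g$ wins its own slot at a fraction of about $K^{-1}\min\{1,\eps_m/g\}$ of the positions. These positions are spread evenly in time, and their location depends on the context only through $g$.

\subsection{The algorithm}

\begin{algorithm}[htbp]
\caption{Scheduled Optimism (\texttt{SO})}\label{alg:so}
\textbf{Input} parameter $L$.
\begin{algorithmic}[1]
\FOR{epoch $m=1,2,\dots$}
\STATE Obtain $\hf_m$ by calling the oracle on all past data. Set $\eps_m=\sqrt{L/2^m}$.
\FOR{pass $1,2$ and position $s=1,\dots,n_m$}
\STATE Observe $x_t$ and play
\[
a_t\in\argmax_{a\in\A}\Big\{\hf_m(x_t,a)+2^{j(s)}\eps_m\mathbf 1\{a=i(s)\}\Big\},
\]
preferring $i(s)$ in a tie, and otherwise the smallest action. Observe $r_t$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{randomized version} of Algorithm~\ref{alg:so} replaces $s$, in every round, by a fresh uniform draw from $\{1,\dots,n_m\}$. For an integer $\tau\ge1$, put
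\[
\Lambda=\begin{cases}4K\tau\lceil\log_2\tau\rceil&\text{for Algorithm~\ref{alg:so},}\\ \tau-1&\text{for its randomized version.}\end{cases}
\]
In both cases $\Lambda=0$ when $\tau=1$, and we then read $1/\Lambda$ as $\infty$.

\begin{theorem}[\bf Regret of Algorithm~\ref{alg:so}]\label{thm:main}
Let Assumption~\ref{as:real} hold, let $\delta\in(0,1)$, and run either version with $L\ge\log(5|\F|/\delta)$. Fix any $\tau\ge1$ and set
\[
B(T)=C\Big(\sqrt{KTL}+\Lambda L\log(2T)\Big).
\]
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, $\Reg(T)\le B(T)$ simultaneously for all $T$ with $T\varphi(\tau)\le\tau L$.
\item[(b)] $\E[\Reg(T)]\le B(T)$ for every $T$ with $T\beta(\tau)\le\tau L$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} The lag $\tau$ appears only in the analysis, so we may choose it to suit the process.
\begin{itemize}
\item For i.i.d.\ contexts, $\tau=1$ gives $\Reg(T)\le C\sqrt{KTL}$ for all $T$.
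\item For an exogenous Markov chain with total-variation mixing time $t_{\rm mix}$ and any initial state, $\tau=1+t_{\rm mix}\lceil\log_2T\rceil$ gives $\varphi(\tau)\le1/T$. The regret is $C\sqrt{KTL}+\tilde O(Kt_{\rm mix}L)$.
\item If $\beta(\tau)\le\tau^{-\alpha}$, take $\tau=\lceil(T/L)^{1/(1+\alpha)}\rceil$. For $\alpha>1$ the second term of $B(T)$ is $o(\sqrt T)$.
\end{itemize}
We have not optimized $C$, and the value our proof gives is much larger than the constant in \cite{xz}.

\subsection{Key ideas underlying \texttt{SO}}
Let $\pi_{m,s}(x)$ be the action played at context $x$ and position $s$ of epoch $m$. Write $e_f=f-f^*$ and $\gamma_m=K/\eps_m$, and define
\begin{gather*}
\hD_m(x,a)=\max_b\hf_m(x,b)-\hf_m(x,a),\qquad v_m(x,a)=\max\{\eps_m,2\hD_m(x,a)\},\\
Q_m(f,x)=\frac1{n_m}\sum_{s=1}^{n_m}e_f(x,\pi_{m,s}(x))^2 .
\end{gather*}
As in \cite{xz}, $Q_m$ is a counterfactual quantity: it is the mean squared error that a pass would show if every context were $x$.

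\paragraph{Key idea 1: one schedule serves all contexts.} The first two inequalities below say that a pass is cheap and covers every action. The third limits the weight of one position by a factor that does not depend on $x$. It lets us control $\tau$ consecutive rounds, however their contexts are correlated.

\begin{lemma}[\bf properties of the schedule]\label{lem:schedule}
For all $m,x,a,s$ and $f\in\F$:
\begin{enumerate}
\item[(i)] $\frac1{n_m}\sum_{s'=1}^{n_m}\hD_m(x,\pi_{m,s'}(x))\le\eps_m$;
\item[(ii)] $e_f(x,a)^2\le\gamma_mv_m(x,a)\,Q_m(f,x)$;
\item[(iii)] $e_f(x,\pi_{m,s}(x))^2\le K2^{j(s)+1}Q_m(f,x)$.
\end{enumerate}
\end{lemma}

\paragraph{Key idea 2: regret sees only a truncated error.} A context at which the fit is very poor still costs at most $1$ per round. To exploit this, we track the quality of the fit separately at each context, through
\[
\eta_m(x)=\sup_a\Big\{|\hf_m(x,a)-f^*(x,a)|-\tfrac12\Delta(x,a)\Big\}\in[0,1].
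\]

\begin{lemma}[\bf contraction at each context]\label{lem:contract}
For all $m$ and $x$,
\begin{align}
\frac1{n_m}\sum_{s=1}^{n_m}\Delta(x,\pi_{m,s}(x))&\le2\eps_m+4\eta_m(x),\label{eq:cost}\\
\eta_{m+1}(x)&\le\frac{\eta_m(x)}4+\frac{\eps_m}{16}+\min\big\{1,\,4\gamma_mQ_m(\hf_{m+1},x)\big\}.\label{eq:contract}
\end{align}
\end{lemma}

\paragraph{Key idea 3: the truncated error has the i.i.d.\ rate.} Suppose each context is repeated $\tau$ times. Then $n$ rounds miss a given region of mass $\tau/n$ with constant probability, so the risk of least squares can be of order $\tau/n$. This inflation comes from large errors on a small set, and truncation removes it.

\begin{lemma}[\bf truncated risk]\label{lem:risk}
There are nonnegative random variables $\xi,W_1,W_2,\dots$ with
\[
\Prob(\xi>L)\le\delta,\qquad\E\xi\le2L,\qquad W_m\le\frac{4n_m\varphi(\tau)}\tau,\qquad\E W_m\le\frac{4n_m\beta(\tau)}\tau,
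\]
such that almost surely, for all $m$ with $n_m\ge2\tau$,
\[
\E_x\min\big\{Q_m(\hf_{m+1},x),\,1/\Lambda\big\}\le\frac{14\xi+W_m}{n_m}.
\]
\end{lemma}

\subsection{Proof sketch of Theorem~\ref{thm:main}}
Lemmas~\ref{lem:contract} and~\ref{lem:risk} truncate at different heights. They are linked by
\begin{equation}\label{eq:link}
\min\{1,4\gamma q\}\le(4\gamma+\Lambda)\min\{q,1/\Lambda\}\qquad(q\ge0),
\end{equation}
which is checked separately for $q\le1/\Lambda$ and $q>1/\Lambda$. The price of exploration $\gamma$ and the price of dependence $\Lambda$ enter as a sum, and this is why the final bound is additive.

Put $u_m=n_m\E_x\eta_m(x)$. The two lemmas and \eqref{eq:link} give $u_{m+1}\le u_m/2+O(\sqrt{Kn_mL}+\Lambda L)$. By \eqref{eq:cost}, epoch $m$ would cost $O(\sqrt{Kn_mL}+u_m)$ on contexts drawn from $\D$. Passing to the actual contexts costs a further $O(\tau L+\tau\log T)$ in total. Summing over epochs gives the theorem. Appendix~\ref{app:upper} has the details.

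\subsection{Generalization to infinite $\F$}
\begin{corollary}[\bf classes with a finite net]\label{cor:net}
Fix $T$. Let $\F$ be possibly infinite, and suppose that each of its members is within uniform distance $1/T$ of a subset $\F_0\subseteq\F$ of size $N$. Then Theorem~\ref{thm:main} holds at horizon $T$ with $L\ge\log(5N/\delta)$.
\end{corollary}
The algorithm does not use the net. For a Lipschitz class with a bounded $d$-dimensional parameter, $\log N=O(d\log T)$.

\section{Infinite-action spaces}\label{sec:inf}
Now let context $x$ offer an arbitrary action set $\A(x)$, on which every $f(x,\cdot)$ attains its maximum. We take all selections to be measurable. In this section $K$ is the length of a list of actions.

\subsection{Illustrative models}
Consider a finite class of functions
\begin{equation}\label{eq:glm}
f(x,a)=\sigma_x\big(g(x)^\top\Phi(x,a)\big),\qquad g\in\G .
\end{equation}
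Here $\A(x)$ is compact, and the known map $\Phi(x,\cdot)$ is continuous, with values spanning a space of dimension $d_x\in\{1,\dots,d\}$. The known link $\sigma_x$ has derivative in $[\lambda_x,\kappa_x\lambda_x]$, where $\lambda_x>0$, on an interval containing all its arguments in \eqref{eq:glm}. This covers the linear, generalized linear and heterogeneous models of \cite{xz}, with the derivative condition imposed over the whole class.

\subsection{The algorithm and regret bound}
\begin{assumption}[\bf short lists]\label{as:list}
The agent knows an integer $K$, numbers $\cE_x\ge1$ and a bound $\cE\ge\E_x[\cE_x]$. Given $x$, $\hf\in\F$ and $\eps>0$, a deterministic procedure returns $b_1,\dots,b_K\in\A(x)$, possibly with repetitions, such that
\[
\frac{e_f(x,a)^2}{v(a)}\le\frac{\cE_x}K\sum_{i=1}^K\frac{e_f(x,b_i)^2}{v(b_i)}\qquad\text{for all }f\in\F,\ a\in\A(x),
\]
where $v(a)=\max\{\eps,\,2(\max_b\hf(x,b)-\hf(x,a))\}$.
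\end{assumption}

The algorithm \texttt{SO-IA} modifies Algorithm~\ref{alg:so} as follows. It sets
\[
\gamma_m=\sqrt{\cE n_m/L},\qquad\eps_m(x)=\max\{\cE_x/\gamma_m,\,2^{-m}\}.
\]
In round $t$ it computes the list for $(x_t,\hf_m,\eps_m(x_t))$. The bonus $2^{j(s)}\eps_m(x_t)$ and the preference in ties go to $b_{i(s)}$. With $K$ actions, the choices $b_i=i$ and $\cE_x=\cE=K$ recover Algorithm~\ref{alg:so}.

\begin{theorem}[\bf Regret of \texttt{SO-IA}]\label{thm:inf}
Under Assumptions~\ref{as:real} and~\ref{as:list}, both parts of Theorem~\ref{thm:main} hold for \texttt{SO-IA} and its randomized version, with
\[
B(T)=C\Big(\sqrt{\cE TL}+(K+\Lambda L)\log(2T)\Big).
\]
\end{theorem}

\subsection{Application to the models}
\begin{proposition}[\bf lists for generalized linear models]\label{prop:list}
Model \eqref{eq:glm} admits the procedure of Assumption~\ref{as:list} with $K=2d$ and $\cE_x=4\kappa_x^2d_x$. The procedure uses $O(d^2\log(2d))$ maximizations over $\A(x)$.
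\end{proposition}
For i.i.d.\ contexts the regret is therefore $O(\sqrt{\E_x[\kappa_x^2d_x]\,TL}+d\log(2T))$. The leading term is that of \cite{xz} without its logarithms of $T$, and dependent contexts leave it unchanged.

\section{Lower bounds}\label{sec:lower}
An \emph{oracle algorithm} knows $\X$, $K$, $T$ and bounds on $|\F|$ and on the mixing coefficients. Its only access to $\F$ is the least squares oracle. It may randomize and may make any finite number of calls per round, on real or invented data. Each call returns an entire function. An \emph{instance} consists of $\F$, $f^*$, the context and reward process, and an exact deterministic oracle. We take $\X=\R$.

\begin{theorem}[\bf the additive term is necessary]\label{thm:lower}
Let $K\ge2$, $T\ge\ell\ge1$, $d\ge1$ and $p\in(0,1]$. For every oracle algorithm there is an instance with $|\F|\le(4\ell^2+2)^d$, $\varphi(\ell)=0$ and $\beta(\tau)\le2p$ for all $\tau$, on which
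\[
\E[\Reg(T)]\ge\tfrac18\min\{\ell d,\,pT\}.
\]
\end{theorem}

\begin{corollary}[\bf minimax regret]\label{cor:minimax}
Let $b:\{1,2,\dots\}\to[0,1]$ be nonincreasing, and let $K\ge2$, $N\ge4T^2+2$ and $T\ge K\log N$. Let $\mathcal R$ be the minimax expected regret of oracle algorithms over instances with $|\F|\le N$ and $\beta\le b$. Put $\Psi=\min_{\tau\ge1}\{\tau\log N+Tb(\tau)\}$. Then
\[
c\left(\sqrt{\frac{KT\log N}{\log K}}+\frac{\Psi}{\log(2T)}\right)\le\mathcal R\le C\Big(\sqrt{KT\log N}+\Psi\log(2T)\Big).
\]
The randomized version of Algorithm~\ref{alg:so} attains the upper bound without knowing $b$ or $T$.
\end{corollary}

For example, let $b(\tau)=\tau^{-\alpha}$, with $K$ fixed and $N$ polynomial in $T$. Then $\mathcal R$ is of order $T^{\max\{1/2,\,1/(1+\alpha)\}}$ up to logarithms.

The next result shows that the additional factor $K$ in the deterministic bound is not an artifact of our schedule.

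\begin{proposition}[\bf the price of determinism]\label{prop:det}
Let $K\ge4$ and $\tau,d,T\ge1$. Consider a deterministic oracle algorithm whose calls contain only triples that it has observed. There is an instance with $|\F|=2^d$ and $\varphi(\tau)=0$ on which
\[
\E[\Reg(T)]\ge\tfrac1{20}\min\{T,\,K\tau d\}.
\]
\end{proposition}

\section{Conclusion and future directions}\label{sec:concl}
An offline least squares oracle suffices for contextual bandits well beyond independent contexts. Regret depends on the estimation error only through a truncation, and the truncated error converges at the i.i.d.\ rate. A fixed schedule of bonuses is enough to exploit this.

Several questions remain open. The additive terms in Corollary~\ref{cor:minimax} differ by a factor $\log^2T$. Proposition~\ref{prop:det} does not cover deterministic algorithms that query invented data. Theorem~\ref{thm:inf} covers the examples of \cite{xz}, but we have not derived Assumption~\ref{as:list} from their abstract potential condition. Finally, it would be interesting to know whether the cost of dependence remains additive in contextual Markov decision processes.

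\appendix

\section{Proofs of the upper bounds}\label{app:upper}
We work with \texttt{SO-IA}, which contains Algorithm~\ref{alg:so} as a special case. In the definition of $v_m$ and in Lemmas~\ref{lem:schedule} and~\ref{lem:contract}, $\eps_m$ then stands for $\eps_m(x)$.

\subsection{Proof of Lemma~\ref{lem:schedule}}
Fix $m$ and $x$ and drop them from the notation. At a position with slot $i$ and level $j$, the algorithm plays $b_i$ if $\hD(b_i)\le2^j\eps$. Otherwise it plays an action with $\hD=0$.

Let $l_i$ be the least integer $l\ge0$ with $\hD(b_i)\le2^l\eps$. Since $2^m\eps\ge1$, we have $l_i\le m$. By \eqref{eq:freq}, the positions with slot $i$ and level at least $l_i$ form a fraction $2^{-l_i}/K$ of all positions. The average in (i) is therefore $K^{-1}\sum_i2^{-l_i}\hD(b_i)\le\eps$.

Minimality of $l_i$ gives $2^{l_i}\eps\le v(b_i)$. By Assumption~\ref{as:list} and $\eps\ge\cE_x/\gamma$,
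\[
Q(f)\ge\frac1K\sum_i2^{-l_i}e_f(b_i)^2\ge\frac\eps K\sum_i\frac{e_f(b_i)^2}{v(b_i)}\ge\frac{e_f(a)^2}{\gamma\,v(a)}.
\]
This is (ii). For (iii), all positions with the same slot and level as $s$ play the same action, and they form a fraction at least $2^{-j(s)-1}/K$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:contract}}
Fix $x$, and write $\eta=\eta_m(x)$ and $V=\max_af^*(x,a)$. By the definition of $\eta$,
\[
V-\tfrac32\Delta(a)-\eta\le\hf_m(a)\le V-\tfrac12\Delta(a)+\eta\qquad\text{for all }a.
\]
Hence $|\max_a\hf_m(a)-V|\le\eta$, and
\begin{equation}\label{eq:gaps}
\tfrac12\Delta(a)-2\eta\le\hD_m(a)\le\tfrac32\Delta(a)+2\eta .
\end{equation}
The left inequality and Lemma~\ref{lem:schedule}(i) give \eqref{eq:cost}.

The right inequality gives $v_m(a)\le\eps_m+3\Delta(a)+4\eta$. By Lemma~\ref{lem:schedule}(ii) and $\sqrt{yz}\le y/16+4z$, every $f\in\F$ satisfies
\begin{equation}\label{eq:anyf}
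|e_f(a)|\le\frac{\eps_m+3\Delta(a)+4\eta}{16}+4\gamma_mQ_m(f,x).
\end{equation}
Take $f=\hf_{m+1}$, subtract $\Delta(a)/2$ and take the supremum over $a$. Together with $\eta_{m+1}\le1$, this proves \eqref{eq:contract}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:risk}}

\paragraph{Step 1: blocks.} Epoch $m$ consists of the rounds $t_{m-1}<t\le t_m$, where $t_m=4K(2^m-1)$. Its policies $\pi_{m,s}$ are $H_{t_{m-1}}$-measurable. Call a round $t$ of epoch $m$ \emph{settled} if $t\ge t_{m-1}+2\tau$.

Partition time into blocks $I_k=\{(k-1)\tau+1,\dots,k\tau\}$. A block containing a settled round of epoch $m$ starts after $t_{m-1}$. So the block containing $t_m$ has no settled round after $t_m$. Consequently, a sum over the settled rounds up to $t_m$ is a sum over the settled rounds of whole blocks.

For a settled $t\in I_k$ in epoch $m$, put
\[
G_t=H_{(k-2)\tau},\qquad\rho_t=\|\Prob(x_t\in\cdot\mid G_t)-\D\|.
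\]
Then $H_{t_{m-1}}\subseteq G_t\subseteq H_{t-\tau}$. The second inclusion and convexity of total variation give $\rho_t\le\varphi(\tau)$ almost surely, and $\E\rho_t\le\beta(\tau)$. By the first inclusion, every $H_{t_{m-1}}$-measurable random function $g:\X\to[0,w]$, with $w$ a constant, satisfies
\begin{equation}\label{eq:tv}
\big|\E[g(x_t)\mid G_t]-\E_xg(x)\big|\le w\rho_t .
\end{equation}
For unsettled rounds put $\rho_t=0$.

\paragraph{Step 2: truncation.} Let round $t$ be at position $s$ of epoch $m$. Define
\[
h_t(f,x)=\begin{cases}e_f(x,\pi_{m,s}(x))^2&\text{(deterministic version),}\\Q_m(f,x)&\text{(randomized version).}\end{cases}
\]
In both cases $h_t(f,x_t)=\E[e_f(x_t,a_t)^2\mid H_{t-1},x_t]$, and the sum of $h_t(f,x)$ over a pass is $n_mQ_m(f,x)$.

Let $P_m$ be the second pass of epoch $m$ if $n_m\ge2\tau$, and let it be empty otherwise. All rounds of $P_m$ are settled. For $t\in P_m$ set
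\[
g_t(f,x)=\frac{h_t(f,x)}{\max\{1,\Lambda Q_m(f,x)\}},\qquad
w_t=\begin{cases}\min\{1,K2^{j(s)+1}/\Lambda\}&\text{(deterministic),}\\\min\{1,1/\Lambda\}&\text{(randomized).}\end{cases}
\]
In all other rounds set $g_t=w_t=0$. Then $0\le g_t\le h_t$, and $g_t\le w_t$; in the deterministic version the latter is Lemma~\ref{lem:schedule}(iii). When $n_m\ge2\tau$,
\begin{equation}\label{eq:passsum}
\sum_{t\in P_m}g_t(f,x)=n_m\min\{Q_m(f,x),1/\Lambda\}.
\end{equation}

We claim that
\begin{equation}\label{eq:window}
\sum_{t\in I_k}w_t\le2\qquad\text{for every }k.
\end{equation}
This is clear for $\tau=1$, so let $\tau\ge2$. In the randomized version the sum is at most $\tau/(\tau-1)\le2$.

In the deterministic version, the nonzero terms come from at most $\tau$ consecutive positions of one pass. Positions with $2^{j(s)}\ge\tau$ are multiples of $2^{\lceil\log_2\tau\rceil}$, so at most one occurs, and it contributes at most $1$. There are $\lceil\log_2\tau\rceil$ levels $j$ with $2^j<\tau$. Each occurs at most $\lceil\tau/2^j\rceil\le2\tau/2^j$ times, and so contributes at most $4K\tau/\Lambda=1/\lceil\log_2\tau\rceil$. This proves \eqref{eq:window}.

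Define $W_m=\sum_{t\in P_m}w_t\rho_t$. A nonempty $P_m$ meets at most $n_m/\tau+2\le2n_m/\tau$ blocks, so $\sum_{t\in P_m}w_t\le4n_m/\tau$. Since the $w_t$ are deterministic, $W_m$ obeys both bounds in the lemma.

\paragraph{Step 3: supermartingales.} We use three families of nonnegative supermartingales, each started at $1$.

First, fix $f\in\F$ and let
\begin{align*}
Y_t(f)&=(f(x_t,a_t)-r_t)^2-(f^*(x_t,a_t)-r_t)^2\\
&=e_f(x_t,a_t)^2-2e_f(x_t,a_t)\big(r_t-f^*(x_t,a_t)\big).
\end{align*}
Hoeffding's lemma gives
\[
\E[\exp(-Y_t(f))\mid H_{t-1},x_t,a_t]\le\exp\big(-e_f(x_t,a_t)^2/2\big)\le1-e_f(x_t,a_t)^2/3 .
\]
Averaging over $a_t$ shows that $\exp\sum_{t\le n}\big(h_t(f,x_t)/3-Y_t(f)\big)$ is a supermartingale in $n$.

Second, let $Z_k(f)=\sum_{t\in I_k}g_t(f,x_t)$, which lies in $[0,2]$ by \eqref{eq:window}. Since $\exp(-y)\le1-y/2$ on $[0,1]$,
\[
\exp\sum_k\Big(\tfrac14\E[Z_k(f)\mid H_{(k-2)\tau}]-\tfrac12Z_k(f)\Big)
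\]
is a supermartingale when $k\ge2$ runs over the integers of one parity, with filtration $(H_{k\tau})$.

Third, let $U_k\in[0,\tau]$ be the sum of $\Delta(x_t,a_t)$ over the settled $t\in I_k$. Since $\exp(y)\le1+2y$ on $[0,1]$,
\[
\exp\Big(\frac1\tau\sum_k\big(U_k-2\E[U_k\mid H_{(k-2)\tau}]\big)\Big)
\]
is likewise a supermartingale for each parity. Block $I_1$ has no settled round and plays no role.

There are $3|\F|+2\le5|\F|$ processes in all. Let $\xi\ge0$ be the supremum of their logarithms, over all processes and all times. Ville's inequality gives $\Prob(\xi>\log(5|\F|)+y)\le\exp(-y)$ for $y\ge0$. Hence $\Prob(\xi>L)\le\delta$ and $\E\xi\le L+1\le2L$.

\paragraph{Step 4: conclusion.} Let $n_m\ge2\tau$. For every $f\in\F$,
\begin{align}
n_m\E_x\min\{Q_m(f,x),1/\Lambda\}-W_m
&\le\sum_{t\le t_m\text{ settled}}\E[g_t(f,x_t)\mid G_t]\notag\\
&\le8\xi+2\sum_{t\le t_m}g_t(f,x_t)\notag\\
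&\le14\xi+6\sum_{t\le t_m}Y_t(f).\label{eq:allf}
\end{align}
The first line uses \eqref{eq:tv}, \eqref{eq:passsum} and $g_t\ge0$. The second adds the two parities of the second family. The third uses $g_t\le h_t$ and the first family.

Inequality \eqref{eq:allf} holds for all $f$ at once, so we may take $f=\hf_{m+1}$. This function minimizes the squared loss on the first $t_m$ rounds, and $f^*\in\F$. The last sum is therefore at most $0$. \hfill$\square$

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:inf}}
If $T<L$, then $\Reg(T)\le T\le\sqrt{TL}$. If $T\le4K$, then $\Reg(T)\le\min\{4K,2\sqrt{KT}\}$. Both theorems hold in these cases.

Otherwise $T\ge L$, and $T$ lies in an epoch $M\ge2$. From $T>t_{M-1}\ge n_M$ we get
\[
n_M\le T,\qquad t_M\le4T,\qquad M\le\log_2T .
\]
Put $u_m=n_m\E_x\eta_m(x)$ and $A_m=n_m\E_x\eps_m(x)$. Then $A_m\le\sqrt{\cE n_mL}+K$.

Each epoch has fewer than $2\tau$ unsettled rounds. The third family of supermartingales therefore gives
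\[
\Reg(T)\le\Reg(t_M)\le2\tau M+2\tau\xi+2\sum_{t\le t_M\text{ settled}}\E[\Delta(x_t,a_t)\mid G_t].
\]
For $t$ in epoch $m$, we can write $\E[\Delta(x_t,a_t)\mid H_{t-1},x_t]=\bar\Delta_t(x_t)$, where $\bar\Delta_t:\X\to[0,1]$ is $H_{t_{m-1}}$-measurable. In both versions, \eqref{eq:cost} bounds the sum of $\bar\Delta_t(x)$ over the epoch by $2n_m(2\eps_m(x)+4\eta_m(x))$. By \eqref{eq:tv},
\begin{equation}\label{eq:reg}
\Reg(T)\le2\tau(M+\xi)+2\sum_{t\le t_M}\rho_t+\sum_{m\le M}(8A_m+16u_m).
\end{equation}

If $n_m\ge2\tau$, then \eqref{eq:contract}, \eqref{eq:link}, Lemma~\ref{lem:risk} and $n_{m+1}=2n_m$ give
\[
u_{m+1}\le\frac{u_m}2+\frac{A_m}8+2(4\gamma_m+\Lambda)(14\xi+W_m).
\]
If $n_m<2\tau$, we use $u_{m+1}\le2n_m$, and these bounds sum to at most $8\tau$. Also $u_1\le2K$. Summing over $m<M$ and rearranging,
\begin{equation}\label{eq:usum}
\sum_{m\le M}u_m\le4K+16\tau+\sum_{m<M}\Big(\frac{A_m}4+4(4\gamma_m+\Lambda)(14\xi+W_m)\Big).
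\end{equation}

Together, \eqref{eq:reg} and \eqref{eq:usum} bound the regret by an affine function of $\xi$, the $W_m$ and $\sum_{t\le t_M}\rho_t$, with nonnegative deterministic coefficients. In part (a), on the single event $\{\xi\le L\}$, every admissible $T$ has
\[
W_m\le4L\quad(m\le M),\qquad\sum_{t\le t_M}\rho_t\le4\tau L .
\]
In part (b) these two bounds hold in expectation, and $\E\xi\le2L$. The numbers $\gamma_mL=\sqrt{\cE n_mL}$ grow geometrically, so in both parts the bound is
\[
C\Big(\sqrt{\cE TL}+KM+\Lambda LM+\tau(M+L)\Big).
\]
For $\tau\ge2$ we have $\tau\le2\Lambda$, and the last term is absorbed by $\Lambda LM$. For $\tau=1$ it is at most $KM+\sqrt{TL}$. This proves Theorem~\ref{thm:inf}.

For Theorem~\ref{thm:main}, take $\cE=K$ and note that $KM\le2K2^{M/2}=2\sqrt{Kn_M}\le2\sqrt{KT}$. \hfill$\square$

\section{Proof for infinite function classes}
\paragraph{Proof of Corollary~\ref{cor:net}.} Form the first two families of supermartingales only for $f\in\F_0$. For $m<M$, choose $f'\in\F_0$ within $1/T$ of $\hf_{m+1}$. Then $|Y_t(f')-Y_t(\hf_{m+1})|\le2/T$ and $t_m\le T$, so $\sum_{t\le t_m}Y_t(f')\le2$. By \eqref{eq:allf}, Lemma~\ref{lem:risk} holds for $f'$ with $14\xi+12$ in place of $14\xi$.

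By \eqref{eq:anyf}, inequality \eqref{eq:contract} holds with $Q_m(f',x)$ in place of $Q_m(\hf_{m+1},x)$ and an extra term $1/T$. This term adds at most $n_{m+1}/T\le1$ to the bound on $u_{m+1}$. Both changes affect only the constant $C$. \hfill$\square$

\section{Proof for the infinite-action models}
\paragraph{Proof of Proposition~\ref{prop:list}.} Fix $x$, let $\psi(a)=\Phi(x,a)/\sqrt{v(a)}$, and work in the $d_x$-dimensional span of these vectors. They form a compact set. By \cite{ak}, $O(d^2\log(2d))$ linear maximizations over this set find $d_x$ of its members such that every $\psi(a)$ is a combination of them with coefficients in $[-2,2]$. Use these members as the coordinate basis.

Start from a list of $K=2d$ actions that contains each of the corresponding actions at least $\lfloor K/d_x\rfloor$ times. For the current list, put
\[
V=\sum_{i=1}^K\psi(b_i)\psi(b_i)^\top,\qquad l(a)=\psi(a)^\top V^{-1}\psi(a),\qquad r=d_x/K\le\tfrac12 .
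\]
Since $\sum_il(b_i)=d_x$, some $i$ has $l(b_i)\le r$. If a maximizer $a$ of $l$ has $l(a)>4r$, replace $b_i$ by $a$. By the matrix determinant lemma, this multiplies $\det V$ by
\[
(1+l(a))(1-l(b_i))+\big(\psi(a)^\top V^{-1}\psi(b_i)\big)^2\ge(1+4r)(1-r)\ge1+r .
\]
Initially $\det V\ge(K/(2d_x))^{d_x}$, and at all times $\det V\le(\operatorname{tr}V/d_x)^{d_x}\le(4K)^{d_x}$. So after at most $2K\log(8d_x)$ exchanges, $l(a)\le4r$ for all $a$.

Let $f$ and $f^*$ correspond to $g$ and $g^*$, and let $\theta$ be the linear functional given by $g(x)-g^*(x)$. The derivative bounds and the Cauchy--Schwarz inequality give
\[
\frac{e_f(x,a)^2}{v(a)}\le\kappa_x^2\lambda_x^2\,\theta(\psi(a))^2\le4r\kappa_x^2\lambda_x^2\sum_i\theta(\psi(b_i))^2\le\frac{4\kappa_x^2d_x}K\sum_i\frac{e_f(x,b_i)^2}{v(b_i)} .
\]
\hfill$\square$

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}
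We draw the instance at random and bound the average regret.

\paragraph{The class.} For $c\in\{1,\dots,d\}$ and $i\in\mathbb Z/2\ell\mathbb Z$, independently draw a point $z_{c,i}$ uniformly from $(c,c+1)$ and a label $y_{c,i}$ uniformly from $\{1,2\}$. The points are almost surely distinct. We call those with first index $c$ \emph{cycle $c$}. Let $\G_c$ consist of the following partial labelings of cycle $c$:
\begin{itemize}
\item the empty labeling, and the true labeling of the whole cycle;
\item for each arc of between $1$ and $\ell$ consecutive indices and each $y\in\{1,2\}$, the labeling that gives the last point of the arc the label $y$ and its other points their true labels.
\end{itemize}
Thus $|\G_c|\le4\ell^2+2$. A member of $\F$ chooses one labeling from each $\G_c$. It equals $1$ at $(x,a)$ if $x$ carries the label $a$, and $0$ otherwise. The function $f^*$ uses all the true labelings, and $r_t=f^*(x_t,a_t)$.

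The squared loss separates over cycles. On each cycle, the oracle returns a minimizer with the smallest domain. It breaks remaining ties by the first index of the arc, and then by $y$.

\paragraph{The contexts.} Split time into independent blocks of $\ell$ rounds. With probability $1-p$, all contexts in a block equal $0$. Otherwise a cycle and a starting index are drawn uniformly, and the block presents $\ell$ consecutive points of that cycle.

Every $x_t$ has the same law $\D$, which gives mass $1-p$ to $0$. Rounds at least $\ell$ apart lie in different blocks, so $\varphi(\tau)=0$ for $\tau\ge\ell$. By the triangle inequality through the point mass at $0$,
\[
\|\Prob(x_t\in\cdot\mid H_{t-\tau})-\D\|\le\Prob(x_t\ne0\mid H_{t-\tau})+p .
\]
Hence $\beta(\tau)\le2p$ for all $\tau$.

\paragraph{The oracle does not reveal the current label.} Condition on the agent's randomness and on the draws of all blocks. Consider the first block that visits a given cycle $c$, and condition also on the points and labels of the other cycles. Rotate indices so that the block presents $z_1,\dots,z_\ell$, with labels $y_1,\dots,y_\ell$. Fix $k\le\ell$, let $J=\{1,\dots,k\}$, and let $\G'$ be the set of members of $\G_c$ with domain inside $J$.

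The restriction to $J$ of any member of $\G_c$ lies in $\G'$. For the whole labeling this is clear. An arc of length at most $\ell$ meets $J$ in a single arc or not at all, because the complement of $J$ has at least $\ell$ indices. Only the last point of this intersection can carry a false label.

Consider a modified run in which the oracle minimizes over $\G'$ in place of $\G_c$, with the same rule for ties. Stop it when the agent acts on $z_k$. This run is a function of $z_1,\dots,z_k$ and $y_1,\dots,y_{k-1}$ only. Its queries contain at most countably many contexts, so almost surely they avoid the independent points $z_i$ with $i\notin J$.

On such a query, a labeling in $\G_c\setminus\G'$ has the same loss as its restriction to $J$, whose domain is smaller. The true and modified oracles therefore give the same answer. By induction over the calls, the two runs coincide almost surely. So the action on $z_k$ is independent of $y_k$, and its expected regret is at least $1/2$.

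\paragraph{Counting.} There are $n=\lfloor T/\ell\rfloor\ge T/(2\ell)$ complete blocks. The expected number of cycles they visit is $d(1-(1-p/d)^n)\ge(1-1/e)\min\{d,pn\}$. Each first visit costs at least $\ell/2$ in expectation. The average regret is thus at least $\frac{1-1/e}4\min\{\ell d,pT\}\ge\frac18\min\{\ell d,pT\}$, and some fixed instance attains this bound. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:minimax}}
Let $\tau^*$ be the least $\tau$ with $Tb(\tau)\le\tau\log N$, and put $\ell=\tau^*-1$. For $\tau\le\ell$ we have $Tb(\tau)\ge Tb(\ell)>\ell\log N$. It follows that
\[
\ell\log N\le\Psi\le2(\ell+1)\log N .
\]
For the upper bound, apply Theorem~\ref{thm:main}(b) to the randomized version with $L=\log(10N)$ and $\tau=\tau^*$. Then $\Lambda L=\ell L\le C\Psi$.

For the lower bound, Theorem~5.1 of \cite{ag12} gives, for every algorithm and our range of parameters, a realizable i.i.d.\ instance with $|\F|\le N$ and expected regret $\Omega(\sqrt{KT\log N/\log K})$. If $\ell=0$, then $\Psi\le2\log N\le2\sqrt{T\log N}$, and this suffices.

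If $\ell\ge1$, then $\ell<T$. Apply Theorem~\ref{thm:lower} with $p=b(\ell)/2$ and $d=\lfloor\log N/\log(4T^2+2)\rfloor\ge1$. The instance has $|\F|\le N$. It has $\beta(\tau)\le b(\ell)\le b(\tau)$ for $\tau\le\ell$, and $\beta(\tau)=0$ for larger $\tau$. Since $pT\ge\ell d/2$, its expected regret is at least
\[
\frac{\ell d}{16}\ge\frac{\Psi}{128\log(4T^2+2)}.
\]
The larger of the two lower bounds is at least their average. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:det}}

\paragraph{The class.} Take $d$ disjoint groups of $J$ contexts each, where $J$ is large, and let $\D$ be uniform on their union. Draw independent uniform labels $y(x)\in\{1,\dots,K\}$. Let $f^*(x,a)=\mathbf 1\{a=y(x)\}$ on the groups and $f^*=0$ elsewhere, and let $r_t=f^*(x_t,a_t)$. For each set of groups, $\F$ contains the function equal to $f^*$ on these groups and to $0$ elsewhere.

The oracle returns the minimizer with the fewest groups. On observed data, it therefore omits every group in which no reward $1$ has been seen.

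\paragraph{The contexts.} Put $q=2/K\le1/2$. At the start of each block of $\tau$ rounds, draw a uniform group $c$ and a coin with probability $q$ of heads. Let $\D_c$ be uniform on the group. The algorithm is deterministic, so the history determines its policy $\pi_t$ for round $t$. Let $S_t$ be the set of $x$ in group $c$ with $\pi_t(x)=y(x)$. Call round $t$ \emph{crowded} if $|S_t|>qJ$.

On tails, draw $x_t$ from $\D_c$ if the round is crowded, and otherwise uniformly from the complement of $S_t$ in the group. Let $\mu_t$ be the resulting law of $x_t$, given tails, $c$ and the history at the start of the block. Then $(1-q)\mu_t\le\D_c$. On heads, draw the $x_t$ independently from the probability distributions $(\D_c-(1-q)\mu_t)/q$.

Given the history at the start of its block, $x_t$ has law $\D$. Hence $\varphi(\tau)=0$.

\paragraph{Crowded rounds are rare.} Fix a group $c$. Condition on the groups and coins of all blocks, and on the labels outside $c$. Consider the rounds up to $T$ that precede the first block with group $c$ and heads.

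Define a reference run in which the blocks of group $c$ have independent contexts from $\D_c$ and zero rewards, and the oracle always omits $c$. This run, including the laws $\mu_t$ used for other groups, does not involve the labels in $c$. So in each of its rounds in group $c$, $|S_t|$ is binomial with parameters $J$ and $1/K$. By the Chernoff bound, the round is crowded with probability at most $\exp(-J/(3K))$.

Until the first crowded round of group $c$, the true run also has only zero rewards in that group. The two runs then use the same policies along any context sequence that the true run can produce. For fixed labels, the true probability of such a sequence is at most $(1-q)^{-T}\le2^T$ times its reference probability.

A union bound now shows that, with probability at least $1-dT2^T\exp(-J/(3K))$, no group has a crowded round up to time $T$ before its first heads. Choose $J$ so that the exceptional probability is at most $1/20$.

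\paragraph{Counting.} Let $k-1\le Kd/4$. With probability at least $(1-q)(1-(k-1)q/d)\ge1/4$, block $k$ has tails and no earlier block of its group had heads. Outside the exceptional event, every round $t\le T$ of such a block has regret $1$. The blocks with $k-1\le Kd/4$ contain at least $\min\{T,K\tau d/4\}$ of the first $T$ rounds, and each of these rounds has expected regret at least $1/4-1/20=1/5$. Fixing labels that attain the average completes the proof. \hfill$\square$

\end{document}
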